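# Faithful t-Plausibility: The Factorial Price of a Public Sanitizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sanitized text is $t$-plausible if at least $t$ base texts *can* be generalized to it. An adversary who knows the sanitizer cares about which base texts actually *are* generalized to it. We determine how well the two can be reconciled, in the worst case over ontologies, for texts with $m$ independent sensitive words. Call a sanitizer $\delta$-faithful if knowing it raises the probability of no base text by more than a factor $1/\delta$. The fraction of the optimal expected utility that a $\delta$-faithful sanitizer can always retain is exactly $\min\{1-\delta,\ m!\,\delta/s^m\}$, where $s$ is the $\delta$-quantile of the Gamma distribution with shape $m$. Retaining a fixed fraction of the utility therefore costs a factor $m!\,2^{\pm O(m)}$ in plausibility, and never more, however large the ontology is. We also consider uniformly distributed texts, most of which must each be generalized to within a factor $K$ of their own optimum. The worst-case loss is then $m^{(2+o(1))m}$ for fixed $K>1$, and $m^{(1+o(1))m}$ for every $K\ge 2^m$. A polynomial-time algorithm attains both exponents.

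**Keywords.** Privacy, Text Anonymization, Minimality Attack

## 1 Introduction

Generalization desensitizes a text by replacing its sensitive words with hypernyms. Anandan et al. [1] measure the resulting protection by counting: the output is $t$-plausible if at least $t$ base texts can be generalized to it. Their $t$-PAT problem asks for the $t$-plausible output with the smallest count. Their uniform $t$-PAT problem also seeks to spread the uncertainty evenly over the words.

The count ignores how the output was chosen. Consider the toy ontology in Figure 1 with $t=2$. The optimal sanitizer replaces **migraine** and **cluster headache** by **headache**, and it replaces **phantom limb pain** by **pain**. The output **pain** is 3-plausible, but only one word ever produces it. A reader who knows the sanitizer learns that the patient is an amputee.

```
pain (3)
 |-- headache (2)
 |     |-- migraine
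 |     `-- cluster headache
 `-- phantom limb pain
```

Figure 1: A toy hypernym tree, with volumes in parentheses

The leak can be reduced by sometimes reporting a headache as **pain**, at a cost in utility. With $m$ words the problem is harder, because the level chosen for one word carries information about all the others. It is not obvious that any guarantee survives as the trees grow.

This paper has two objectives: (1) to determine how much of the nominal plausibility can be made real by a sanitizer that stays close to optimal, and (2) to give an efficient sanitizer that nearly achieves this.

### 1.1 Problem Overview

We assume that the adversary knows the ontology, the distribution of texts and the sanitizer, but not the sanitizer's private coins. As in [1], the sensitive words are independent. Our results are as follows.

- There are ontologies on which the exact solutions of both problems in [1] reveal almost every text (Theorem 1).
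- For every ontology and every nonnegative utility, some $\delta$-faithful sanitizer retains the fraction $\min\{1-\delta,\ m!\,\delta/s^m\}$ of the optimal expected utility. No larger fraction can be guaranteed, even for uniform words and the reciprocal of the $t$-PAT objective (Theorem 2).
- For uniform words, suppose that most texts must each receive a $K$-approximate solution of $t$-PAT. Put $\beta=m\max\{1,m/\ln K\}$. The worst-case factor lost in plausibility is between $\Omega(\beta)^{m-1}$ and $O(\beta)^m$ (Theorem 3). For $K$ bounded away from 1, a loss of $O(\beta\ln^2 2m)^m$ is achievable in polynomial time (Theorem 4).

The lower bounds use trees of unbounded size. We do not claim that any particular ontology, such as WordNet, attains them.

Section 2 discusses earlier work. Section 3 defines faithfulness and shows that optimal solutions can lack it. Section 4 proves the exact trade-off. Section 5 treats guarantees for individual texts and their complexity, and Section 6 concludes.

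## 2 Related Work

The $t$-plausibility model is due to [1], building on [12]. Later models of text generalization bound what the released terms disclose [17], or select terms by simulating inference attacks [16]. Our concern is the information carried by the selection rule itself.

That an optimizing anonymizer leaks information is well known for tables. Wong et al. [19] introduced the minimality attack, and Zhang et al. [21] studied anonymization with a public algorithm. Xiao et al. [20] gave algorithms that keep $l$-diversity against an adversary who knows them. Cormode et al. [5] showed that the attack gains only a constant factor against a class of symmetric algorithms. For location data, Deutsch et al. [6] computed optimal policy-aware anonymizations over a single hierarchy. The closest negative result is that of Cohen [3]: for suitable distributions and hierarchies, every *minimal* hierarchical $k$-anonymizer can be partly inverted. Theorem 1 is an instance of this known phenomenon. Our other lower bounds need no minimality assumption, and they come with matching or nearly matching sanitizers.

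Perfect faithfulness, $\delta=1$, is the condition of coarsening at random [11]. The ratio $1/\delta$ resembles the privacy approximation ratio of a communication protocol [7].

Our analytic tool, Lemma 1, is an estimate of the type introduced by Solyanik [18] and developed by Hagelstein and Parissis [9]. We obtain it by iterating the classical rearrangement bound for a maximal function [10, 2], and we claim no novelty for it. Selecting boxes that retain an uncovered fraction is an idea of Córdoba and Fefferman [4]. Algorithm 1 raises weights geometrically, as in parallel algorithms for positive linear programs [14], and it is evaluated locally by sampling, as in [15, 8].

To our knowledge, the best trade-off achievable by a public sanitizer over a product of hierarchies has not been determined before.

## 3 Faithful Text Sanitization

### 3.1 Basic Notations and Terminologies

An ontology consists of $m$ finite rooted trees. The leaves of the $i$-th tree form the set $\Omega_i$ of base values for the $i$-th sensitive word. We identify a node with the set of leaves below it, so unary nodes play no role.

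- A *base text* is a point $x\in\Omega=\Omega_1\times\dots\times\Omega_m$.
- A *box* is a product $B=v_1\times\dots\times v_m$ of nodes. It represents a generalized text, and $x$ is generalizable to it when $x\in B$. The box $\Omega$ is the *root box*.
- The *volume* of $B$ is $|B|$, and $B$ is *$t$-plausible* if $|B|\ge t$. We always assume $1\le t\le|\Omega|$.
- $\mathrm{OPT}(x)$ is the least volume of a $t$-plausible box containing $x$. Finding such a box is the $t$-PAT problem.
- The random text $X$ has a product distribution $\mu$ with full support. It is uniform unless stated otherwise.

For uniform words, uniform $t$-PAT minimizes, over $t$-plausible boxes containing $x$, the cost

$$\mathcal C(B)=\frac{\alpha}{m^2}\bigl(\log|B|-\log t\bigr)^2+\frac{1-\alpha}{m}\sum_{i=1}^m\Bigl(\log|v_i|-\frac{\log t}{m}\Bigr)^2,$$

where $\alpha\in[0,1]$ and $\log$ has base 2.

A *utility* $u$ assigns a nonnegative number to each $t$-plausible box. We write $u^*(x)$ for the largest utility of such a box containing $x$. Maximizing $u(B)=1/|B|$ is $t$-PAT, and maximizing $u(B)=2^{-\mathcal C(B)}$ is uniform $t$-PAT.

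### 3.2 Faithfulness

**Definition 1 (Sanitizer).** A sanitizer is a randomized map that sends each $x$ to a $t$-plausible box containing $x$. We write $f(B\mid x)$ for its probabilities and $Y$ for its output on $X$.

In [1], the plausibility of $x$ given the output $B$ is $\Pr[X=x\mid X\in B]$. The adversary's actual belief is $\Pr[X=x\mid Y=B]$.

**Definition 2 (Faithfulness).** A sanitizer is *$\delta$-faithful* if, for every possible output $B$ and every $x\in B$,

$$\Pr[X=x\mid Y=B]\le\frac1\delta\Pr[X=x\mid X\in B].$$

By Bayes' rule, this is equivalent to

$$\max_{x\in B}f(B\mid x)\le\frac1\delta\,\mathbb E\bigl[f(B\mid X)\bigm|X\in B\bigr].\tag{1}$$

For uniform words, a $\delta$-faithful sanitizer leaves every base text with probability at most $1/(\delta t)$. If it is deterministic, faithfulness says that each output $B$ has at least $\delta|B|$ preimages.

**Example 1.** In Figure 1, report each kind of headache as **pain** with probability $1/2$. Given **pain**, phantom limb pain now has probability $1/2$, against a nominal $1/3$. This sanitizer is $2/3$-faithful. □

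### 3.3 Optimal Solutions Can Reveal the Text

The *caterpillar* with $N$ leaves has leaves $1,\dots,N$ and internal nodes $[k]=\{1,\dots,k\}$ for $2\le k\le N$.

**Theorem 1.** Let $q\ge2$ be an integer and let $b>q^{m-1}$ be a power of two. Take $m$ caterpillars with $qb$ leaves each, and let $t=b^m$. With probability at least $1-m/q$, the unique solution of both $t$-PAT and uniform $t$-PAT is $[X_1]\times\dots\times[X_m]$, from which $X$ can be read off.

*Proof.* With probability at least $1-m/q$, every $X_i$ is at least $b$, and then the stated box is $t$-plausible. A box with a leaf in some coordinate has volume at most $(qb)^{m-1}<t$. Hence every $t$-plausible box containing $X$ contains the stated box. Both $|B|$ and $\mathcal C(B)$ are strictly increasing in each $|v_i|$ when all $|v_i|\ge b$. □

## 4 The Exact Price of Faithfulness

Let $U,U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and put $Z=-\ln(U_1\cdots U_m)$. Then $Z$ has the Gamma distribution function

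$$G_m(z)=\int_0^z\frac{y^{m-1}e^{-y}}{(m-1)!}\,dy .$$

For $0<\delta<1$, define $s$ by $G_m(s)=\delta$, and put

$$\rho_m(\delta)=\min\Bigl\{1-\delta,\ \frac{m!\,\delta}{s^m}\Bigr\}.$$

**Theorem 2 (Exact trade-off).** Let $m\ge1$ and $0<\delta<1$.

(a) For every ontology, product distribution $\mu$, threshold $t$ and utility $u$, some $\delta$-faithful sanitizer satisfies $\mathbb E\,u(Y)\ge\rho_m(\delta)\,\mathbb E\,u^*(X)$.

(b) The constant $\rho_m(\delta)$ cannot be increased, even for uniform words and $u(B)=1/|B|$.

**Corollary 1.** Fix $0<\gamma<1$. Let $\delta_m(\gamma)$ be the largest $\delta$ for which the fraction $\gamma$ of the optimal expected utility can always be retained. As $m\to\infty$,

$$\frac1{\delta_m(\gamma)}\sim\frac{m!}{e\,\gamma\,\ln^m(1/\gamma)} .$$

*Proof.* Substituting $y=sr$ in the integral for $G_m(s)$ gives $m!\,\delta/s^m=\mathbb E\,e^{-sV}$, where $V=U^{1/m}$. In particular, $\rho_m$ is continuous and decreases from 1 to 0.

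Set $\mathbb E\,e^{-sV}=\gamma$. Since $\mathbb E\,e^{-sV}\le e^{-s/2}+2^{-m}$, the solution $s$ stays bounded as $m\to\infty$. The variable $V\in[0,1]$ has mean $m/(m+1)$ and variance $O(m^{-2})$. Therefore $s=(1+1/m)\ln(1/\gamma)+O(m^{-2})$, and $s^m\sim e\ln^m(1/\gamma)$. Finally, $\delta=\gamma s^m/m!$ tends to 0, so the term $1-\delta$ is not binding. □

Table 1 gives rounded values from the exact formula.

| Sensitive words $m$ | 1 | 2 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $1/\delta_m(1/2)$ | 2 | 3.4 | 80 | $4.9\cdot10^3$ | $1.1\cdot10^8$ |

Table 1: Worst-case factor lost in plausibility when half of the utility is retained

### 4.1 A Maximal Inequality

The proofs of our guarantees rest on two lemmas. Both hold for any product distribution $\mu$.

**Lemma 1.** Let $E\subseteq\Omega$ and $z>0$. The union of all boxes $B$ with $\mu(E\mid B)>1-G_m(z)$ has measure at most $e^z\mu(E)$.

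*Proof.* For $g\ge0$ on $\Omega$, let $M_ig(x)$ be the largest average of $g$ obtained by letting coordinate $i$ range over a node containing $x_i$, with the other coordinates fixed. Since $\mu$ is a product,

$$\mu(E\mid B)\le M_1\cdots M_m\mathbf 1_E(x)\qquad\text{for all }x\in B.$$

Let $g^*(\tau)=\inf\{y\ge 0:\mu(g>y)\le\tau\}$ be the nonincreasing rearrangement of $g$. We claim that

$$(M_ig)^*(\tau)\le\frac1\tau\int_0^\tau g^*=\mathbb E\,g^*(\tau U).\tag{2}$$

Let $y$ be the right-hand side, and suppose that $\{M_ig>y\}$ has measure $\tau'>\tau$. For each setting of the other coordinates, this set is a disjoint union of maximal nodes on which $g$ has average greater than $y$. Hence

$$y<\frac1{\tau'}\int_0^{\tau'}g^*\le\frac1\tau\int_0^\tau g^*=y,$$

a contradiction. This proves (2).

Applying (2) $m$ times gives

$$(M_1\cdots M_m\mathbf 1_E)^*(\tau)\le\Pr[\tau U_1\cdots U_m<\mu(E)].$$

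Take $\tau=e^z\mu(E)$. We may assume $0<\tau<1$, since otherwise the lemma is trivial. The right-hand side is then $1-G_m(z)$, so $M_1\cdots M_m\mathbf 1_E$ exceeds this value on a set of measure at most $\tau$. □

**Lemma 2.** Suppose that every point of $A\subseteq\Omega$ lies in a box $B$ with $\mu(A\mid B)<\theta$. Then $\mu(A)\le m\,\theta^{1/m}$.

*Proof.* We may assume $0<\theta<1$. Choose $z$ with $(1-e^{-z/m})^m=\theta$. The left side is the probability that every $-\ln U_i$ is at most $z/m$, so $G_m(z)\ge\theta$.

Apply Lemma 1 to $E=\Omega\setminus A$. The boxes in that lemma cover $A$ by hypothesis, and they include the singletons of $E$. Thus $1\le e^z(1-\mu(A))$, which gives $\mu(A)\le1-(1-\theta^{1/m})^m\le m\theta^{1/m}$. □

### 4.2 The Guarantee

*Proof of Theorem 2(a).* Consider the following linear program. Its variables are $f(B\mid x)\ge0$, for $t$-plausible $B$ and $x\in B$; we set $f(B\mid x)=0$ for $x\notin B$. Maximize $\mathbb E\sum_Bu(B)f(B\mid X)$ subject to (1) for every $B$ and

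$$\sum_Bf(B\mid x)\le1\quad\text{for all }x,\qquad\qquad\mathbb E\sum_Bf(B\mid X)\le1-\delta .\tag{3}$$

Given a solution, send the unused probability of each $x$ to the root box. The resulting function $f(\Omega\mid\cdot)$ is at most 1 and has mean at least $\delta$, so it satisfies (1). We obtain a $\delta$-faithful sanitizer whose utility is at least the value of the solution. It remains to bound the optimal value $V$ from below.

The program is feasible and bounded, and for each $B$ condition (1) defines a polyhedral cone. Dualize the constraints (3). By linear programming duality, there are $\varphi:\Omega\to[0,\infty)$ and $\lambda\ge0$ such that

$$V=\mathbb E\,\varphi(X)+\lambda(1-\delta)$$

and, for every $t$-plausible $B$ and every $g\ge0$ on $B$ satisfying (1),

$$\mathbb E\bigl[g(X)\,\bigl(u(B)-\lambda-\varphi(X)\bigr)\bigm|X\in B\bigr]\le0.\tag{4}$$

Let $Q_B(r)=\min\{y:\mu(\varphi\le y\mid B)\ge r\}$. Take $g=1$ where $\varphi<Q_B(\delta)$ and $g=0$ where $\varphi>Q_B(\delta)$. On the rest of $B$, give $g$ the constant value in $[0,1]$ that makes its conditional mean $\delta$. This $g$ satisfies (1), and (4) becomes

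$$u(B)-\lambda\le\frac1\delta\int_0^\delta Q_B(r)\,dr.$$

Put $T_r(x)=\max_{B\ni x}Q_B(r)$. Then

$$u^*(x)\le\lambda+\frac1\delta\int_0^\delta T_r(x)\,dr.\tag{5}$$

If $T_r(x)>y$, then $x$ lies in a box $B$ with $\mu(\varphi>y\mid B)>1-r$. For $r=G_m(z)$, Lemma 1 gives $\mu(T_r>y)\le e^z\mu(\varphi>y)$. Integrating over $y\ge0$ yields $\mathbb E\,T_r(X)\le e^z\,\mathbb E\,\varphi(X)$. Take expectations in (5) and substitute $r=G_m(z)$:

$$\mathbb E\,u^*(X)\le\lambda+\frac{\mathbb E\,\varphi(X)}\delta\int_0^s\frac{z^{m-1}}{(m-1)!}\,dz=\lambda+\frac{s^m}{m!\,\delta}\,\mathbb E\,\varphi(X)\le\frac V{\rho_m(\delta)}.\qquad\square$$

### 4.3 Tightness

*Proof of Theorem 2(b).* We give one family of ontologies for each term of the minimum. Throughout, $u(B)=1/|B|$.

*The term $1-\delta$.* Let $t=2$. The root of the first tree has $n+1$ children: one leaf, and $n$ nodes with two leaves each. Every other tree is a single leaf. The lone leaf must be sent to the root box, so (1) forces $\Pr[Y=\Omega]\ge\delta$. Hence $\mathbb E\,u(Y)\le(1-\delta)/2+1/(2n+1)$, whereas $\mathbb E\,u^*(X)\to1/2$ as $n\to\infty$.

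*The term $m!\,\delta/s^m$.* Fix $L>0$. Take $m$ caterpillars with $N$ leaves each, and let $t=\lceil e^{-L}N^m\rceil$. For large $N$ we have $t>N^{m-1}$, so every $t$-plausible box has the form $B=[y_1]\times\dots\times[y_m]$. Define

$$\psi(x)=\frac1{\max\{\prod_i(x_i-1),\ e^{-s}t\}} .$$

Let $B$ be an output of a $\delta$-faithful sanitizer. The point $\xi$ with coordinates $\xi_i=\lceil U_iy_i\rceil$ is uniform on $B$. Since $\prod_i(\xi_i-1)\le e^{-Z}|B|$ and $t\le|B|$, we have

$$\psi(\xi)\ge e^{\min(Z,s)}/|B|.$$

Let $g$ be the density of the adversary's posterior with respect to the uniform distribution on $B$. Then $0\le g\le1/\delta$ and $\mathbb E\,g(\xi)=1$, so

$$|B|\;\mathbb E[\psi(X)\mid Y=B]\ \ge\ e^s-\mathbb E\bigl[g(\xi)(e^s-e^Z)_+\bigr]\ \ge\ e^s-\frac1\delta\Bigl(\delta e^s-\frac{s^m}{m!}\Bigr)=\frac{s^m}{m!\,\delta}.$$

Dividing by $|B|$ and averaging over the outputs gives

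$$\mathbb E\,u(Y)\le\frac{m!\,\delta}{s^m}\,\mathbb E\,\psi(X).\tag{6}$$

Now let $N\to\infty$. By convergence of Riemann sums,

$$N^m\,\mathbb E\,\psi(X)\to\mathbb E\,e^{\min(Z,L+s)}=\sum_{k=0}^m\frac{(L+s)^k}{k!}.$$

Also, $u^*(x)\ge1/\prod_ix_i$ whenever $\prod_ix_i\ge t$, so

$$\liminf N^m\,\mathbb E\,u^*(X)\ge\mathbb E\bigl[e^Z\mathbf 1_{Z\le L}\bigr]=\frac{L^m}{m!}.$$

The ratio of these two polynomials tends to 1 as $L\to\infty$. Together with (6), this completes the proof. □

## 5 t-PAT Revisited: One Text at a Time

Theorem 2 leaves three questions open. First, expected utility can be dominated by rare texts. Second, a publisher may only want posteriors that are small compared with $1/t$, rather than with $1/|B|$. Third, the linear program is exponentially large. This section addresses all three, for uniform words.

**Definition 3 (Success).** A sanitizer *$(K,\Lambda)$-succeeds* on the outcome $(X,Y)=(x,B)$ if

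$$|B|\le K\cdot\mathrm{OPT}(x)\qquad\text{and}\qquad\Pr[X=x\mid Y=B]\le\Lambda/t.$$

For $K>1$, put $a=\min\{1,(\ln K)/m\}$ and $\beta=m/a$.

**Theorem 3.** Let $0<\eta<1$.

(a) For every ontology, $t$ and $K>1$, there is a sanitizer with the following two properties. Every posterior probability is at most $(80\beta/\eta)^m/t$, and $|Y|\le K\cdot\mathrm{OPT}(X)$ with probability at least $1-\eta$.

(b) There is $c>0$, depending only on $\eta$, with the following property. For all $m\ge2$ and $K>1$ there are an ontology and a threshold $t$ on which, for every $\Lambda$, every sanitizer $(K,\Lambda)$-succeeds with probability at most $\eta+\Lambda/(c\beta)^{m-1}$.

Fix $\eta<1/2$ and require success with probability $1-\eta$. The least $\Lambda$ that suffices for all ontologies is then $m^{(2+o(1))m}$ for fixed $K$, and $m^{(1+o(1))m}$ for $K\ge2^m$. In particular, the factorial loss persists however large $K$ is.

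### 5.1 The Rising_Weights Algorithm

Let $N\ge2$ bound the number of leaves in each tree. Put

$$\varepsilon=a/2,\qquad h=1+\lfloor(\ln N)/\varepsilon\rfloor .$$

**Pruning.** The *level* of a node $v$ is $\lfloor(\ln|v|)/\varepsilon\rfloor$. We *keep* $v$ if it is a root or if its parent has a larger level. A box is kept if all its nodes are. Each text lies in at most $h^m$ kept boxes. Replacing each node of a box by its highest ancestor of the same level gives a kept box, and multiplies the volume by less than $e^{\varepsilon m}$.

**Classes.** A $t$-plausible kept box $B$ has *class*

$$j(B)=\Bigl\lfloor\frac{\ln(|B|/t)}{\varepsilon m}\Bigr\rfloor\in\{0,\dots,h-1\}.$$

The class of a text $x$ is the least class of such a box containing it. The boxes of that class containing $x$ are *admissible* for $x$. Each of them has volume at most $e^{2\varepsilon m}\mathrm{OPT}(x)\le K\cdot\mathrm{OPT}(x)$.

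**Weights.** Put $M=2^m$, $I=1+\lceil\log h\rceil$, and

$$\theta_j=\Bigl[\frac\eta{20m}\Bigl(\varepsilon e^{-\varepsilon j}+\frac1h\Bigr)\Bigr]^m .$$

The algorithm computes weights $w_k(B)$ in rounds $k=1,\dots,I$. The *load* $\ell_k(x)$ is the sum of $w_k(B)$ over the boxes admissible for $x$. A text is *open* after round $k$ if $\ell_k(x)<1$.

In round $k$, the *demand* of $B$ is the fraction of its texts for which it is admissible and which are open after round $k-1$. Boxes are tested for demand. A test is *sound* if passing implies demand at least $\theta_{j(B)}$ and failing implies demand less than $4\theta_{j(B)}$. Comparing the exact demand with $2\theta_{j(B)}$ is sound.

**Algorithm 1** Rising_Weights$(x)$

```
Weights (these do not depend on x)
 1: every t-plausible kept box B starts alive, with w_0(B) = 0
 2: for k = 1 to I, for every such B:
 3:    if B is alive and passes its test, w_k(B) <- M^(k-I)
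 4:    else B is dead from now on, and w_k(B) <- w_(k-1)(B)
Release
 5: with probability eta/2, return the root box
 6: k <- first round with load l_k(x) >= 1, or I if there is none
 7: return each admissible B with probability w_k(B)/max{1, l_k(x)},
    and the root box with the remaining probability
```

*Proof of Theorem 3(a).* Assume that all tests are sound. Weights never decrease. We have $\ell_1(x)\le h^mM^{1-I}\le1$, and $\ell_k\le M\ell_{k-1}$ for $k\ge2$. So the denominator in step 7 always lies in $[1,M]$.

*Privacy.* Every text produces the root box with probability at least $\eta/2$. Posteriors given the root box are therefore at most $2/(\eta|\Omega|)\le2/(\eta t)$.

Let $B$ be any other possible output. Let $j$ be its class and $k$ the last round in which it passed, so that its final weight is $w=w_k(B)$. In step 7, no text chooses $B$ with probability more than $w$. On the other hand, $B$ is admissible for at least $\theta_j|B|$ texts that are open after round $k-1$. Each of these uses a round at least $k$ in step 6, and so chooses $B$ with probability at least $w/M$. Since $|B|\ge te^{\varepsilon mj}$, posteriors given $B$ are at most

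$$\frac M{\theta_j|B|}\le\frac{2^m}t\Bigl(\frac{20m}{\eta\varepsilon}\Bigr)^m=\frac1t\Bigl(\frac{80\beta}\eta\Bigr)^m.$$

*Utility.* Let $A_j$ be the set of texts of class $j$ that are open after round $I$. Take $x\in A_j$ and a box $B$ admissible for $x$. This box failed some test, since otherwise its weight would be 1. All texts of $A_j\cap B$ counted toward its demand in that test, so $\mu(A_j\mid B)<4\theta_j$. Lemma 2 now gives

$$\sum_{j=0}^{h-1}\mu(A_j)\le\frac\eta5\sum_{j=0}^{h-1}\Bigl(\varepsilon e^{-\varepsilon j}+\frac1h\Bigr)\le\frac\eta5(2+\varepsilon)\le\frac\eta2 .$$

Every other text receives an admissible box unless the algorithm returns at step 5. The total failure probability is at most $\eta$. □

### 5.2 The Lower Bound

The construction has $n=m-1$ words in which a box is mostly filled with texts that have much better boxes. Such a configuration is rare, so we repeat it independently until a typical text meets one. This follows the spirit of Bohr's construction in differentiation theory (see [13]). The last word fixes the volumes and rules out all unintended boxes.

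*Proof of Theorem 3(b).*

*Parameters.* Choose a positive integer $C$, depending only on $\eta$, with

$$e^{-C/2}\le\eta/2\qquad\text{and}\qquad\exp(-\eta e^{C/2}/4)\le\eta/2.$$

Let $p\le a/m$ be the reciprocal of an integer. Put $W=C/p$ and $L=W+2n/p$. Choose a rational $g$ with $mp\le\ln g\le2mp$, so that $g^W\le e^{2Cm}$.

Let $\tau(j)$ be the probability that a sum of $n$ independent geometric variables is at least $j$, where each takes the value $k\ge0$ with probability $p(1-p)^k$. The sum equals $j$ with probability $\binom{j+n-1}{n-1}p^n(1-p)^j$. For $j\ge2n/p$, the ratio of consecutive such probabilities is

$$(1-p)\frac{j+n}{j+1}\le1-\frac p2.$$

Hence $\tau(L)\le e^{-C/2}\tau(L-W)$. Put $R=\lfloor\eta/(2\tau(L))\rfloor$. Then $R\ge1$ and $R\ge\eta/(4\tau(L))$.

Put $b=nL+1$ and $e_r=b\,m^{R-r}$ for $1\le r\le R$. Choose positive integers $\pi_j=\pi_Lg^{L-j}$ for $L-W\le j\le L$. Let $D>Kg^W$ be a common multiple of $1/p$ and all the $\pi_j$.

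*The first $n$ trees.* Take an alphabet of $D$ digits, of which $pD$ are *marked*. The leaves are the strings of $e_1$ digits. *Block* $r$ of a string consists of the $L$ digits that follow its first $e_1-e_r$ digits. The $R$ blocks are disjoint.

For $0\le k\le L$, a node of *type* $(r,k)$ is a prefix of length $e_1-e_r+k$ whose last $k$ digits are unmarked. Its volume is $D^{e_r-k}$. These are all the internal nodes, and they form a tree under the prefix order.

Let $y_{i,r}\le L$ be the length of the initial unmarked run in block $r$ of $x_i$. Then $x_i$ has an ancestor of type $(r,k)$ exactly when $k\le y_{i,r}$. The $y_{i,r}$ are independent geometric variables truncated at $L$.

*The last tree.* Put $T=ne_1+1$. The last tree has one layer of internal nodes for each pair $(r,j)$ with $1\le r\le R$ and $L-W\le j\le L$. The nodes of this layer partition the leaves into sets of size

$$\pi_j\,D^{\,T-ne_r+j}.$$

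The exponents are distinct and each $\pi_j$ divides $D$. These sizes therefore form a chain under divisibility, and such a tree exists, with the largest size at the root. Finally, let $t=\pi_LD^T$.

*The relevant boxes.* Suppose that $t\le|B|\le Kg^Wt$. The last node of $B$ is not a leaf, since otherwise $|B|\le D^{ne_1}<t$. Let $(r,j)$ be its layer. Then $|B|=\pi_jD^{T+\Delta}$ for an integer $\Delta$, and $D>Kg^W$ forces $\Delta=0$.

Let $(r_i,k_i)$ be the types of those among the first $n$ nodes that are not leaves. The equation $\Delta=0$ reads

$$\sum_i(e_{r_i}-k_i)=ne_r-j.$$

Reducing modulo $b$ gives $\sum_ik_i=j$. Uniqueness of base-$m$ expansions, with $n<m$, then shows that none of the $n$ nodes is a leaf and that every $r_i$ equals $r$.

Call such a box *special of type* $(r,j)$. Its volume is $tg^{L-j}$. A text lies in a special box of type $(r,j)$ exactly when $\sum_iy_{i,r}\ge j$.

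*Typical texts.* Let $J(x)=\max_r\sum_iy_{i,r}$, and call $x$ *typical* if $L-W\le J(x)<L$. A typical text has $\mathrm{OPT}(x)=tg^{L-J(x)}$. Truncation at $L$ does not affect the events $\sum_iy_{i,r}\ge j$ for $j\le L$, so

$$\Pr[J\ge L]\le R\,\tau(L)\le\eta/2,\qquad\Pr[J<L-W]\le e^{-R\,\tau(L-W)}\le\eta/2 .$$

*The adversary's list.* For a $t$-plausible box $B$, let $A(B)$ be the set of typical $x\in B$ with $|B|\le K\cdot\mathrm{OPT}(x)$. If $A(B)$ is nonempty, then $B$ is special, say of type $(r,j)$ with nodes of types $(r,k_i)$. Every $x\in A(B)$ satisfies

$$\sum_i(y_{i,r}-k_i)\le J(x)-j\le\omega:=\Bigl\lfloor\min\Bigl\{W,\frac{\ln K}{\ln g}\Bigr\}\Bigr\rfloor .$$

This leaves at most $\binom{\omega+n}n$ possibilities for the vector $(y_{i,r})_i$. Typicality gives $y_{i,r}<L$, so each possibility requires $n$ specified digits to be marked. None of these digits is fixed by $B$. Each possibility therefore accounts for at most a fraction $p^n$ of $B$.

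We have $(\omega+n)p\le(C+1)a$ and $m\le2n$. Hence

$$|A(B)|\le tg^W\,\frac{((\omega+n)p)^n}{n!}\le t\,e^{4Cn}\Bigl(\frac{2e(C+1)}\beta\Bigr)^n=\frac t{(c\beta)^n},$$

where $1/c=2(C+1)e^{4C+1}$.

Now take any sanitizer. Given $Y=B$, success with a typical text requires $X$ to be an element of $A(B)$ whose posterior is at most $\Lambda/t$. This has conditional probability at most $|A(B)|\,\Lambda/t\le\Lambda/(c\beta)^n$. Atypical texts contribute at most $\eta$. □

The list $A(B)$ does not depend on the sanitizer. On this ontology, if a sanitizer is always $K$-approximate, then $A(Y)$ contains the true text with probability at least $1-\eta$. The adversary does not even need to know which sanitizer was used.

### 5.3 Complexity Analysis

We count arithmetic operations, logarithms and random draws at unit cost. A sanitizer may use a random seed that is drawn once and published. Posteriors are conditioned on this seed.

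**Theorem 4.** Fix $\eta\in(0,1)$ and $K_0>1$, and let $K\ge K_0$. Except with probability $N^{-m}$ over the seed:

(a) the guarantee of Theorem 3(a) is achieved in time $2^{O(m\ln^22m)}N^{O(1)}$;

(b) in time polynomial in $m$ and $N$, a sanitizer $(K,\Lambda)$-succeeds with probability at least $1-\eta$, with $\Lambda=O(\beta\ln^22m)^m$.

*Proof.* (a) Put $\theta=(\eta/(20mh))^m$, which is at most every $\theta_j$. Let

$$q=\bigl\lceil3\theta^{-1}\ln\bigl(I(2N^2)^m\bigr)\bigr\rceil.$$

For each round and each kept node of each tree, the seed lists $q$ independent uniform leaves of that node. Combining the lists of the nodes of $B$ entry by entry gives $q$ independent uniform texts of $B$. These texts are independent of all earlier rounds. The box passes if at least $2\theta_{j(B)}q$ of them count toward its demand.

By the Chernoff bounds, a test is unsound with probability at most $e^{-\theta q/3}$. There are at most $I(2N)^m$ tests, so all are sound except with probability $N^{-m}$.

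With the seed fixed, we evaluate only the weights that are needed. The release requires the weights of at most $h^m$ boxes. Computing $w_k(B)$ requires $w_{k-1}(B)$ and the round $k-1$ weights of the kept boxes containing its $q$ sample texts. The recursion has depth $I$ and branching at most $1+qh^m$.

Since $\ln N\le h$ and $h=O(m\ln N)$, the total time, including pruning and drawing the seed, is

$$(mN)^{O(1)}\,(mh/\eta)^{O(m\log h)}=(mN)^{O(1)}\exp\bigl(O(m\ln^2(2m+\ln N))\bigr).$$

The argument of the exponential is $O(\ln N)$ if $\ln N\ge m\ln^22m$, and it is $O(m\ln^22m)$ otherwise. This proves (a).

(b) If $\ln N\ge m\ln^22m$, the algorithm of part (a) already runs in polynomial time. Otherwise $h\le1+2\beta\ln^22m$, and we use the following deterministic sanitizer.

For each integer $\sigma<mh$, dynamic programming over the words finds a kept box of largest volume that contains $x$ and whose levels sum to $\sigma$. Output this box for the least $\sigma$ at which it is $t$-plausible.

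Let $\sigma^*$ be the level sum of an optimal box for $x$. Its kept enlargement has the same levels, so $\sigma\le\sigma^*$. The output therefore has volume less than $e^{\varepsilon(\sigma^*+m)}\le K\cdot\mathrm{OPT}(x)$.

The volumes of all kept boxes sum to at most $h^m|\Omega|$. Consequently, the outputs $B$ with fewer than $\eta|B|/h^m$ preimages account for at most a fraction $\eta$ of the texts. For every other output, posteriors are at most $h^m/(\eta t)$. □

## 6 Conclusion

Counting the texts that can be generalized to an output overstates its protection once the sanitizer is known, and exact optimization can remove the protection entirely. For independent words and a well-chosen sanitizer, the overstatement is bounded in terms of the number of words and the accuracy demanded, whatever the ontology. At a fixed fraction of the expected utility, the worst-case loss is $\log m!\pm O(m)$ bits. For uniform words, a publisher who wants every posterior to be at most $1/t_0$ can run Algorithm 1 with threshold $t=(80\beta/\eta)^mt_0$, provided that $t\le|\Omega|$.

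Three questions remain. Theorem 3 leaves a gap of $2^{O(m)}\beta$, and the polynomial-time bound loses a further factor $O(\ln^22m)$ per word. The extremal trees are very large, and the exact trade-off for trees of bounded height is unknown. Finally, Lemma 1 uses independence in an essential way, so our guarantees do not cover correlated words.
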